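\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\bf Modeling High-Dimensional Time Series under Strong Mixing: Covariance and Factor Estimation beyond the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
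\maketitle

\begin{abstract}
This article asks how fast the dimension $p$ of a stationary time series may grow with the sample size $n$ if its dynamically dependent factors are to be separated from white noise, with no restriction on the nonsingular loading matrix. We assume polynomial $\alpha$-mixing and more than four moments for linear combinations, both uniformly in $p$. The available theory for this problem requires $p=o(n^{1/2})$. We propose a blockwise, affine equivariant M-estimator. When $p/n$ is below a small constant, it estimates the covariance matrix and any fixed number of autocovariance matrices with standardized operator-norm error $O(\sqrt{p/n})$, with probability tending to one as $p\to\infty$. This is the rate for independent Gaussian data, with no logarithmic factor. Suppose that the weakest serial dependence $\rho$ among the factors is of larger order than $\sqrt{p/n}$. Then a suitably thresholded canonical analysis finds the number of factors, which may be anything from $0$ to $p$, and recovers the common component at the minimax rate $\rho^{-1}\sqrt{p/n}$. Two examples explain the square-root barrier. For $p\asymp n^{\xi}$ with any $\xi\in(1/2,1]$, there is a model satisfying our assumptions in which sample autocovariance matrices are inconsistent. If mixing is replaced by summability of the covariances of lagged products, no method can determine the number of factors once $p^2/n\to\infty$. The main tool is a matrix concentration inequality for $\alpha$-mixing sequences whose proof uses no coupling.
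\end{abstract}

\section{Introduction}

A useful way to simplify a large panel of time series is to find the linear combinations that are unpredictable and to model only the rest. This idea underlies the scalar component models of \citet{TT89} and the factor models of \citet{LYB11} and \citet{LY12}. \citet{GT22} formulate it as
\begin{equation}\label{model}
y_t=Lz_t=L_1f_t+L_2\ve_t,\qquad z_t=(f_t',\ve_t')',
\end{equation}
where $L=[L_1,L_2]$ is a nonsingular $p\times p$ matrix, $f_t$ holds $r$ dynamically dependent factors, and $\ve_t$ is white noise. Since $L$ is arbitrary, the noise may have much larger variance than the factors. Only serial dependence tells them apart.

The natural tool for (\ref{model}) is canonical correlation analysis, which is unaffected by $L$. Under the mixing and moment conditions customary in this literature, it has been justified only for $p=o(n^{1/2})$; see \citet{GT19}. The reason is that each of the $p^2$ entries of a sample autocovariance matrix has variance of order $1/n$. \citet[Section 3.2]{GT22} regard $p=o(n^{1/2})$ as the limit in the absence of further structure. They pass it by assuming a fixed number of sufficiently strong factors and a fixed number of diverging noise eigenvalues. Later work also relies on structure. For example, \citet{QWYZ25} assume diverging factor strength and a noise matrix generated linearly from independent entries, and \citet{CYC26} assume independent elliptical observations apart from anomalies.

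For independent observations the correct scale is known to be $\sqrt{p/n}$. See \citet{O16} for the smallest eigenvalue of the sample covariance matrix and \citet{SV13} and \citet{T18} for two-sided bounds. Robust estimators attain this scale under fourth moments, up to logarithms in \citet{M18} and \citet{OR19} and without them in \citet{AZ22} and \citet{OR24}. White noise, however, is only uncorrelated. The usual route from independent to dependent matrices is coupling. It is used by \citet{BMY16} under geometric $\beta$-mixing, by \citet{HL20} under geometric $\tau$-mixing, and by \citet{ZTPM23} for the lower tail under $\beta$-mixing. Strong ($\alpha$-) mixing provides no comparable dimension-free coupling. With polynomial rates it does not provide the exponential tails needed for a union bound over directions either. To our knowledge, it has been open whether the square-root barrier is real under these assumptions.

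This paper settles the question and makes three contributions. First, under polynomial $\alpha$-mixing and moments of order above four, both uniform in $p$, we construct a polynomial-time covariance estimator with relative error $O_p(\sqrt{p/n})$ for $p\to\infty$ and $p\le cn$. The same proof bounds the smallest eigenvalue of the ordinary standardized sample covariance matrix below by $1-O_p(\sqrt{p/n})$.

Second, we apply the estimator to Model (\ref{model}) with arbitrary $L$ and $r$. If the serial dependence of the factors is bounded away from zero, then $p=o(n)$ suffices to determine $r$, and it is necessary and sufficient for uniformly consistent recovery of the common component.

Third, we show where the barrier comes from. The exponent $1/2$ cannot be improved for sample autocovariance matrices, even when the noise has Gaussian marginals. In particular, Theorem 3 of \citet{GT22} does not hold under its stated assumptions; numbered statements from that paper refer to its arXiv version. The barrier also binds every method if one keeps only the variance bounds implied by mixing.

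Several ingredients are borrowed. The estimator is a block version of the M-estimator of \citet{M76}, whose large-dimensional behavior for independent elliptical data was studied by \citet{CPS15}. Shrinking the spectrum of each summand is in the spirit of \citet{M18}. The proof uses the Hilbert-space covariance inequality of \citet{DP82}, the barrier method of \citet{BSS12} and \citet{SV13}, and the squared-distance potential of \citet{B56}. The new step is to combine them so as to count outlying eigenvalues, and then to cut that count by a power of $p$ in each of finitely many rounds. The error due to dependence in a round is proportional to the current count, so it remains negligible to the end.

Section 2 describes the model and the estimators, and Section 3 gives their theory. Section 4 presents two examples, and Section 5 concludes. Proofs are in the Appendix. We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, $\langle A,B\rangle=\tr(A'B)$, and $\sigma_i(A)$ for the $i$-th largest singular value. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A_+$ is the positive part of $A$. The coordinate vectors are $e_1,e_2,\ldots$, and the constants $c,C>0$ may change from line to line.

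\section{The Model and Methodology}

\subsection{Setting}

We observe $y_1,\ldots,y_n$ from Model (\ref{model}). The process $z_t$ is strictly stationary, with
\[
\E z_t=0,\qquad \Cov(z_t)=I_p,\qquad \Cov(\ve_t,z_{t-k})=0\quad(k\ge1).
\]
The factors may be correlated with past noise. The matrix $L$, the integer $r\in\{0,\ldots,p\}$ and the law of $z_t$ are unknown and may vary with $n$.

Let $\Sigma_y(k)=\Cov(y_t,y_{t-k})$ and define $\Sigma_z(k)$ likewise. For a fixed $k_0\ge1$, put
\[
\Gamma=[\Sigma_z(1),\ldots,\Sigma_z(k_0)],\qquad \rho=\sigma_r(\Gamma),
\]
with $\rho=1$ if $r=0$. The last $p-r$ rows of $\Gamma$ vanish, and $\rho$ measures the weakest serial dependence among the factors. For $k_0=1$, it is the $r$-th canonical correlation between $y_t$ and $y_{t-1}$.

The common component is $L_1f_t=\Pi y_t$, where $\Pi=L\diag(I_r,0)L^{-1}$. We assess an estimator $\wh\Pi$ by
\begin{equation}\label{loss}
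\ell(\wh\Pi)=\|L^{-1}(\wh\Pi-\Pi)L\|.
\end{equation}
If $y$ is an independent copy of $y_t$, then $\ell(\wh\Pi)$ is the largest ratio, over $h\ne0$, of the conditional root mean squared error of $h'\wh\Pi y$ as an estimate of $h'\Pi y$ to the standard deviation of $h'y$.

\subsection{Estimation Methodology}

Consider first a general stationary sequence $X_1,\ldots,X_n$ of positive semidefinite $q\times q$ matrices with nonsingular mean $\Omega$. The basic example is $X_t=y_ty_t'$. Fix a small $\zeta>0$ and set
\[
\tau=q^{-\zeta},\qquad b=\lceil\tau\sqrt{qn}\,\rceil,\qquad N=\lfloor n/(2b)\rfloor .
\]
Let $S_1,\ldots,S_{2N}$ be the averages of $X_t$ over consecutive blocks of length $b$. For positive definite $G$, define
\begin{equation}\label{map}
F(G)=\frac{1+\tau}{2N}\sum_{j=1}^{2N}\bigl\{S_j-\tau S_j(G+\tau S_j)^{-1}S_j\bigr\}.
\end{equation}
This is an average of weighted harmonic means of $S_j$ and $G$. It discounts a block in those directions where the block is much larger than $G$. Our estimator is
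\begin{equation}\label{est}
\wt\Omega=G_n,\qquad\text{where}\quad G_0=\frac1{2N}\sum_{j=1}^{2N}S_j,\quad G_{i+1}=F(G_i).
\end{equation}
If $G_0$ is nonsingular, so is every iterate. Otherwise we set $\wt\Omega=G_0$. The estimator is affine equivariant: for nonsingular $A$, replacing $X_t$ by $AX_tA'$ replaces $\wt\Omega$ by $A\wt\Omega A'$.

To estimate autocovariances, let $w_t=(y_t',\ldots,y_{t-k_0}')'$ and apply (\ref{est}) to the $n-k_0$ matrices
\begin{equation}\label{stack}
X_t=w_tw_t'+I_{k_0+1}\otimes y_ty_t',\qquad q=(k_0+1)p.
\end{equation}
The second term spares us any assumption on the smallest eigenvalue of $\Cov(w_t)$. Index the $p\times p$ blocks of $\wt\Omega$ by $0,\ldots,k_0$, and set
\[
\wt\Sigma_y=\wt\Sigma_y(0)=\tfrac12\wt\Omega_{00},\qquad \wt\Sigma_y(k)=\wt\Omega_{0k}\quad(1\le k\le k_0).
\]

\subsection{Determination of the Number of Factors and the Common Component}

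Form the standardized matrix
\[
\wt\Gamma=\wt\Sigma_y^{-1/2}\bigl[\wt\Sigma_y(1)\wt\Sigma_y^{-1/2},\ldots,\wt\Sigma_y(k_0)\wt\Sigma_y^{-1/2}\bigr].
\]
Given a threshold $\theta_n$, let $\wh r$ be the number of singular values of $\wt\Gamma$ above $\theta_n$, and let $\wh U$ contain the corresponding left singular vectors. The estimated loadings, factors and projection are
\[
\wh L_1=\wt\Sigma_y^{1/2}\wh U,\qquad \wh f_t=\wh U'\wt\Sigma_y^{-1/2}y_t,\qquad
\wh\Pi=\wt\Sigma_y^{1/2}\wh U\wh U'\wt\Sigma_y^{-1/2}.
\]

\section{Theoretical Properties}

For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. For a stationary process, $\alpha(k)$ is this coefficient between the observations up to time $0$ and those from time $k$ on. The constants $\gamma>2$, $\kappa_1$ and $\kappa_2$ below do not depend on $p$ or $n$.

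\begin{assumption}
The mixing coefficients of $\{z_t\}$ satisfy $\sum_{k\ge1}\alpha(k)^{1-2/\gamma}\le\kappa_1$.
\end{assumption}
\begin{assumption}
$\E|h'z_t|^{2\gamma}\le\kappa_2$ for every unit vector $h$.
\end{assumption}
\begin{assumption}
$\rho>0$.
\end{assumption}

These correspond to Assumption 1, Assumptions 2 and 6(i), and the rank part of Assumption 3 in \citet{GT22}, read uniformly in $p$. We do not use their conditions on factor strength, on the noise spectrum, or on exponential tails. Throughout, the tuning exponent is fixed with
\[
0<\zeta\le 2/(3\gamma-4).
\]

\begin{remark}
The choice of mixing coefficient matters in high dimensions. Suppose that the coordinates of a process are independent copies of one scalar process. Its maximal correlation coefficients then equal those of a single coordinate, and they dominate $\alpha(k)$; see \citet{B05}. Its $\beta$-mixing coefficient, in contrast, tends to one with $p$ at every lag at which the scalar past and future are dependent.
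\end{remark}

\subsection{Properties of the Covariance Estimator}

\begin{theorem}\label{t:cov}
Let $\{X_t\}$ be a strictly stationary sequence of positive semidefinite $q\times q$ matrices with nonsingular mean $\Omega$. Suppose that its mixing coefficients satisfy the bound in Assumption 1, and that $\E(u'X_tu)^\gamma\le\kappa_2(u'\Omega u)^\gamma$ for all $u$. There are $c,C>0$, depending only on $(\gamma,\kappa_1,\kappa_2,\zeta)$, such that if $q\le cn$, then with probability at least $1-Cq^{-\zeta/24}$,
\begin{equation}\label{main}
\|\Omega^{-1/2}\wt\Omega\,\Omega^{-1/2}-I_q\|\le C\sqrt{q/n}
\end{equation}
and
\begin{equation}\label{lower}
\frac1n\sum_{t=1}^nX_t\succeq\bigl(1-C\sqrt{q/n}\bigr)\Omega .
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{t:cov} does not involve the factor model. Inequality (\ref{lower}) says that the ordinary sample covariance matrix is never much too small, which is the property needed for the design matrix in least squares. It can be far too large under the same assumptions, as Theorem \ref{t:fail} shows.
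\end{remark}

\subsection{Properties of the Factor Estimators}

\begin{theorem}\label{t:factor}
Let Assumptions 1--3 hold, with any nonsingular $L$ and any $0\le r\le p$. There are $c,C>0$, depending only on $(\gamma,\kappa_1,\kappa_2,\zeta,k_0)$, such that if $p\le cn$, the following hold with probability at least $1-Cp^{-\zeta/24}$.

(i) For $0\le k\le k_0$ and $1\le i\le p$,
\[
\|L^{-1}\{\wt\Sigma_y(k)-\Sigma_y(k)\}(L')^{-1}\|\le C\sqrt{p/n},\qquad
|\sigma_i(\wt\Gamma)-\sigma_i(\Gamma)|\le C\sqrt{p/n}.
\]

(ii) If $2C\sqrt{p/n}\le\theta_n\le\rho/2$, then $\wh r=r$ and $\ell(\wh\Pi)\le C\rho^{-1}\sqrt{p/n}$.
\end{theorem}

A standard application of Fano's inequality shows that this rate cannot be improved, even for independent Gaussian noise.

\begin{theorem}\label{t:minimax}
Let $p\ge5$ and $0<\rho\le1/4$. Let $r=1$, let $f_t$ be a Gaussian MA(1) process with unit variance and lag-one correlation $\rho$, and let the $\ve_t$ be independent $N(0,I_{p-1})$ vectors, independent of $\{f_t\}$. For every estimator $\wh\Pi$ there is an orthogonal $L$ for which
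\[
\Pr\Bigl\{\ell(\wh\Pi)\ge\tfrac1{48}\min\bigl(1,\rho^{-1}\sqrt{p/n}\bigr)\Bigr\}\ge\tfrac12 .
\]
\end{theorem}

\begin{remark}\label{r:factor}
(i) Let $p\to\infty$ with $\rho$ bounded away from zero. If $p=o(n)$, the choice $\theta_n=(p/n)^{1/4}$ gives $\Pr(\wh r=r)\to1$ and $\ell(\wh\Pi)\to0$ in probability, uniformly in $L$ and $r$. If $p/n\not\to0$, no estimator of $\Pi$ is uniformly consistent. The number and sizes of the diverging noise eigenvalues play no role.

(ii) Since $\|(I-\wh\Pi)L_1\|\le\|L\|\,\ell(\wh\Pi)$, the sine of the largest angle between the column spaces of $\wh L_1$ and $L_1$ is at most $\|L\|\,\ell(\wh\Pi)/\sigma_r(L_1)$ when $\wh r=r\ge1$. Optimality is claimed only for the loss (\ref{loss}).
\end{remark}

\subsection{A Concentration Inequality for Strongly Mixing Matrices}

Theorem \ref{t:cov} rests on the next result. On symmetric $q\times q$ matrices, define the norm $|\cdot|_\tau$ by
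\[
|A|_\tau^2=q^{-1}(\tr A)^2+\tau\|A\|_F^2 .
\]

\begin{theorem}\label{t:matrix}
Let $\zeta\in(0,1)$, $\tau=q^{-\zeta}$ and $\kappa\ge1$. Let $Y_1,\ldots,Y_N$ be identically distributed symmetric $q\times q$ matrices with $\|Y_j\|\le1$, and put $\cF_j=\sigma(Y_1,\ldots,Y_j)$. Suppose that
\begin{itemize}
\item[(C1)] $\|\E Y_1\|\le\kappa/N$ and $\|\E Y_1^2\|\le\kappa/N$;
\item[(C2)] $\E\tr(AY_1AY_1)+\E\tr(AY_1^2AY_1^2)\le\kappa|A|_\tau^2/N$ for every nonrandom $A\succeq0$;
\item[(C3)] $1/N\le\kappa\tau$, and $\alpha(\cF_{j-1},\sigma(Y_j))\le\kappa\tau/(Nq)$ for every $j$.
\end{itemize}
Then, for a constant $C$ depending only on $(\kappa,\zeta)$,
\[
\Pr\Bigl(\max_{j\le N}\|Y_1+\cdots+Y_j\|>C\Bigr)\le Cq^{-\zeta/24}.
\]
\end{theorem}

\begin{remark}
Even for independent summands, the matrix Bernstein inequality gives only $O(\log q)$ here. The sharp bounds of \citet{BvH24} remove the logarithm for independent summands that are each small relative to the sum. In Theorem \ref{t:matrix} a single summand may be of the same order as the whole sum.
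\end{remark}

\section{Two Examples on the Square-Root Barrier}

Let $\wh\Sigma_y(k)=n^{-1}\sum_{t=k+1}^ny_ty_{t-k}'$, and define $\wh\Sigma_z(k)$ likewise. By the covariance inequality of \citet{D68}, Assumptions 1 and 2 imply
\begin{equation}\label{summ}
\sum_{j\in\mathbb Z}\bigl|\Cov(u'z_0z_{-k}'v,\;u'z_jz_{j-k}'v)\bigr|\le C
\qquad(\|u\|=\|v\|=1,\ 0\le k\le k_0).
\end{equation}
Hence $\|\wh\Sigma_z(k)-\Sigma_z(k)\|_F=O_p(p/\sqrt n)$, which is the classical result. The first example shows that polynomially larger dimensions call for a different estimator. The second shows that they also call for more information than (\ref{summ}).

\medskip
\noindent{\bf Example 1.} Fix $a>1$, an integer $m$ and a number $\lambda\ge1$. For each $s\in\mathbb Z$, draw independently an indicator $\iota_s$ with mean $m^{-a-1}$, an angle $\varphi_s$ uniform on $(0,\pi)$, and three $N(0,I_{p-1})$ vectors $g_s,h_s,\eta_s$. If $\iota_s=1$ for some $s\in(t-m,t]$, take the latest such $s$ and set
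\[
\ve_t=g_s\cos\{\varphi_s(t-s)\}+h_s\sin\{\varphi_s(t-s)\}.
\]
Otherwise set $\ve_t=\eta_t$. The noise thus has rare cyclical episodes of random frequency. Let $f_t$ be an independent Gaussian MA(1) process with unit variance and lag-one correlation $1/4$, and let $L=\diag(\sqrt\lambda,\sqrt\lambda,1,\ldots,1)$.

\begin{theorem}\label{t:fail}
Let $p\le n$ and $p/(\lambda n^{a/(a+1)})\to\infty$. Choose $m$ so that $m^{a+1}/n\to0$ and $mp/(n\lambda)\to\infty$. Then Example 1 is an instance of Model (\ref{model}) with $r=1$, $\rho=1/4$ and $z_t\sim N(0,I_p)$. It satisfies Assumptions 1--3 for every $\gamma$ with $a(1-2/\gamma)>1$. Moreover:

(i) $\|\wh\Sigma_z(0)\|$ and $\|\wh\Sigma_z(1)\|$ tend to infinity in probability. With probability tending to one, some linear combination of $\ve_t$ has lag-one sample autocorrelation above $1/2$.

(ii) The leading unit eigenvector $\wh a$ of $\wh M=\sum_{k=1}^{k_0}\wh\Sigma_y(k)\wh\Sigma_y(k)'$ is asymptotically orthogonal to the loading space: $\wh a'e_1\to0$ in probability.
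\end{theorem}

\begin{remark}
(i) Take $\lambda=1$ and $a$ close to one. Sample autocovariance matrices are then inconsistent at $p\asymp n^\xi$, for any given $\xi\in(1/2,1]$.

(ii) Take $a=2$, $\gamma=5$, $p\asymp n^{0.9}$ and $\lambda=p^{0.1}$. Assumptions 1--7 of \citet{GT22} hold, with one diverging noise eigenvalue, strength indices $\delta_1=\delta_2=0.9$, and factors independent of the noise. Their Theorem 3(i) would give $\wh a$ the error $O_p(p^{\delta_1/2}n^{-1/2})=o_p(1)$, contrary to Theorem \ref{t:fail}(ii). Their Theorem 2, which here would require $p^{\delta_1}=o(n^{1/2})$, is not contradicted. In the same model, Remark \ref{r:factor} shows that our estimator of the loading space has error $O_p(\sqrt{p/n})$.
\end{remark}

\noindent{\bf Example 2.} A regime $(d_t,s_t)$ consists of a direction uniform on the unit sphere of $\mathbb R^p$ and an independent symmetric sign. At each time the regime is redrawn with probability $p^{-2}$ and is otherwise kept. Let $g_t\sim N(0,I_p)$ and $\eta_t\sim N(0,1)$ be independent, over time, of each other and of the regimes. Choose $\vartheta$ with $\sin\vartheta\cos\vartheta=1/4$, and set
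\begin{equation}\label{ex2}
y_t=(I-d_td_t')g_t+d_t(\eta_t\cos\vartheta+s_t\eta_{t-1}\sin\vartheta).
\end{equation}
Write $P_0$ for the stationary law of this process, and $P_{d,s}$ for its law when the regime is frozen at $(d,s)$.

\begin{theorem}\label{t:imposs}
The law $P_0$ follows Model (\ref{model}) with $r=0$. Each $P_{d,s}$ follows it with $r=1$, $\rho=1/4$ and orthogonal $L$. All these laws have $N(0,I_p)$ marginals and satisfy (\ref{summ}) with $C=33$. For every estimator $\wh r$ based on $y_1,\ldots,y_n$,
\[
P_0(\wh r\ne0)+\sup_{d,s}P_{d,s}(\wh r\ne1)\ge1-n/p^2 .
\]
\end{theorem}

\section{Discussion and Concluding Remarks}

Strong mixing and summability conditions such as (\ref{summ}) are often treated as interchangeable descriptions of weak dependence. For Model (\ref{model}) with unrestricted loadings they lead to different answers. Under Assumptions 2 and 3 with fixed $\rho$, the critical dimension is of order $\sqrt n$ under (\ref{summ}) and of order $n$ under Assumption 1. Reaching the larger range requires replacing sample autocovariances, but the canonical analysis itself needs no change.

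Our results have limits. The constants are not optimized, the choice of $\zeta$ requires an upper bound on $\gamma$, and we have not studied finite-sample performance. The threshold $\theta_n$ yields a consistent estimator of $r$, not a test of prescribed level. Finally, we do not treat $p>n$, where Theorem \ref{t:minimax} shows that structure is indispensable. A version of Theorem \ref{t:cov} in terms of effective rank would be useful there.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{t:matrix}}

The following inequality is due to \citet{DP82}, up to the constant. What matters is that the constant is free of the dimension.

\begin{lemma}\label{l:G}
Let $\xi$ and $\eta$ be random vectors in a Euclidean space, measurable with respect to $\mathcal A$ and $\mathcal B$, with $\|\xi\|\le a_1$ and $\|\eta\|\le a_2$. Then $|\E\langle\xi,\eta\rangle-\langle\E\xi,\E\eta\rangle|\le8a_1a_2\,\alpha(\mathcal A,\mathcal B)$.
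\end{lemma}

\begin{proof}
By approximation, assume that $\xi=\xi_k$ on $A_k$ and $\eta=\eta_l$ on $B_l$, for finite partitions. Put $c_{kl}=\Pr(A_k\cap B_l)-\Pr(A_k)\Pr(B_l)$. For all signs $s_k,t_l$, we have $|\sum c_{kl}s_kt_l|\le4\alpha(\mathcal A,\mathcal B)$. Grothendieck's inequality, whose constant is below $2$, gives $|\sum c_{kl}\langle\xi_k,\eta_l\rangle|\le8a_1a_2\,\alpha(\mathcal A,\mathcal B)$.
\end{proof}

We may assume that $q$ exceeds any given constant, since otherwise the theorem holds by enlarging $C$. The hypotheses are unchanged when all $Y_j$ change sign, so it suffices to bound largest eigenvalues. Put
\[
\delta=\tau^{1/24},\qquad W_j=Y_1+\cdots+Y_j,\qquad V_j=Y_j+Y_j^2,\qquad \cS(A)=N\,\E(V_1AV_1).
\]
Here $\cS$ is a deterministic, self-adjoint, order-preserving linear map, which we also evaluate at random matrices. Note that $V_j^2\preceq4Y_j^2$ and $\|\E V_j\|\le2\kappa/N$. For $A\succeq0$ and symmetric $U$, we have $\tr(AUAU)=\|A^{1/2}UA^{1/2}\|_F^2$, and this quantity is increasing in $U$ on the positive semidefinite cone.

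Let $\cE(h,m)$ be the event that, for every $j\le N$, the matrix $W_j$ has at most $m$ eigenvalues above $h$. Steps 2--4 show that $\cE(C,4\delta^2q)$ is likely. Step 5 multiplies the count by $\delta$ at the price of a constant increase in $h$.

\medskip
\noindent{\it Step 1. Decoupling.} Let $U$ be one of $Y_j^2$, $V_j$ and $V_j^2$, so that $\|U\|_F^2\le16q$. Let $U^*$ be a copy of $U$ independent of $\cF_N$. Let $A$ and $B$ be symmetric and $\cF_{j-1}$-measurable, with $\|A\|_F\le a_1$ and $\|B\|_F\le a_2$ almost surely. The trace $\tr(AUBU)$ is the inner product of two four-index arrays, of norms $\|A\|_F\|B\|_F$ and $\|U\|_F^2$. Lemma \ref{l:G} and (C3) therefore give
\begin{align}
|\E\tr(AU)-\E\tr(AU^*)|&\le C\tau a_1/N,\label{d1}\\
|\E\tr(AUBU)-\E\tr(AU^*BU^*)|&\le C\tau a_1a_2/N.\label{d2}
\end{align}
Suppose now that $A\succeq0$ is $\cF_{j-1}$-measurable and $|A|_\tau\le a_0$ almost surely. Then $\tau\|A\|_F^2\le a_0^2$, so (C2) and (\ref{d2}) yield
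\begin{equation}\label{d3}
\E\tr(AV_jAV_j)+\E\tr(AY_j^2AY_j^2)\le Ca_0^2/N .
\end{equation}

\medskip
\noindent{\it Step 2. A barrier process.} We define adapted matrices $B_j\succeq\delta I$ and their inverses $R_j$, starting from $B_0=8I$. Given $B_{j-1}$, write $R=R_{j-1}$ and set
\[
D_j=\E V_j+\frac{2\cS(R)+I}{N},\qquad \Delta_j=V_j-D_j,\qquad
B_j^\circ=B_{j-1}-\Delta_j+\Delta_jR\Delta_j .
\]
For real $x$, we have $1-x+x^2>0$ and $(1-x+x^2)^{-1}\le1+x+x^2$. Applying this to $R^{1/2}\Delta_jR^{1/2}$ shows that $B_j^\circ$ is positive definite and
\begin{equation}\label{inv}
(B_j^\circ)^{-1}\preceq R+R(\Delta_j+\Delta_jR\Delta_j)R .
\end{equation}
Let $\Lambda_j=(\delta I-B_j^\circ)_+$ and $B_j=B_j^\circ+\Lambda_j$. Since $x^{-1}-\delta^{-1}\ge\delta^{-2}(\delta-x)$ for $0<x\le\delta$,
\begin{equation}\label{clip}
R_j+\delta^{-2}\Lambda_j\preceq(B_j^\circ)^{-1}.
\end{equation}
By (C1), $\|D_j\|\le C/(\delta N)$. By (C3), $2\|D_jRD_j\|\le C\delta^{-3}N^{-2}\le1/N$ for large $q$. Thus
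\begin{equation}\label{sq}
\Delta_jR\Delta_j\preceq2V_jRV_j+I/N .
\end{equation}
It follows that $\Delta_j+\Delta_jR\Delta_j\preceq Z_j$, where
\[
Z_j=V_j-\E V_j+2\{V_jR_{j-1}V_j-\cS(R_{j-1})/N\}.
\]
Define
\[
M_j=\sum_{i=1}^jR_{i-1}Z_iR_{i-1},\qquad \bar R_j=I/8+M_j,\qquad
\Theta_j=\sum_{i=1}^j\{V_iM_{i-1}V_i-\cS(M_{i-1})/N\}.
\]
Summing (\ref{inv}) and (\ref{clip}) gives
\begin{equation}\label{dom}
R_j+\delta^{-2}\sum_{i\le j}\Lambda_i\preceq\bar R_j .
\end{equation}
In particular $0\preceq R_j\preceq\bar R_j$, and so
\[
2V_jR_{j-1}V_j\preceq V_j^2/4+2V_jM_{j-1}V_j\preceq Y_j^2+2V_jM_{j-1}V_j .
\]
Insert this and (\ref{sq}) in the recursion for $B_j$. The term $Y_j^2$ cancels against the one in $V_j$. Since both $R_{j-1}$ and $M_{j-1}$ are dominated by $\bar R_{j-1}$, we obtain
\[
B_j\preceq B_{j-1}-Y_j+\frac{(2\kappa+2)I+4\cS(\bar R_{j-1})}{N}+2(\Theta_j-\Theta_{j-1})+\Lambda_j .
\]
Summing and using $B_j\succeq0$, we reach the pathwise bound
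\begin{equation}\label{path}
W_j\preceq(2\kappa+10)I+4\cS(H_j)+2\Theta_j+\sum_{i\le j}\Lambda_i,
\qquad H_j=\frac1N\sum_{i=0}^{j-1}\bar R_i\succeq0 .
\end{equation}

\medskip
\noindent{\it Step 3. Control of $M_j$ and $\Theta_j$.} Let $\nu$ be the measure on positive semidefinite matrices obtained by adding a unit mass at each $e_ie_i'$, a mass $\tau$ at $I$, and $N$ times the law of $V_1^2$. For symmetric $M$, set
\[
\cL(M)=\int AMA\,d\nu(A),\qquad
\cQ(M)=\langle M,\cL(M)\rangle=\sum_{i=1}^q(e_i'Me_i)^2+\tau\|M\|_F^2+N\,\E\|V_1MV_1\|_F^2 .
\]
Like $\cS$, these are deterministic maps. By the Cauchy--Schwarz inequality, $|M|_\tau^2\le\cQ(M)$. We need two properties of $\nu$:
\begin{equation}\label{nu}
\int A^2\,d\nu(A)\preceq CI,\qquad \int|A|_\tau^2\,d\nu(A)\le C\tau q .
\end{equation}
The first follows from (C1) and $V_1^4\preceq16Y_1^2$. In the second, the point masses contribute at most $4\tau q$, because $\tau q\ge1$. Also $N\tau\,\E\tr V_1^4\le C\tau q$. Finally, (C2) with $A=e_ie_i'$ gives
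\[
\frac Nq\,\E(\tr V_1^2)^2\le16N\sum_{i=1}^q\E(e_i'Y_1^2e_i)^2\le16\kappa(1+\tau q).
\]
This proves (\ref{nu}). Since $0\le\tr(AMAM)\le\tr(A^2M^2)$, the self-adjoint operator $\cL$ is positive semidefinite with norm at most $C$. Hence $\|\cL(M)\|_F^2\le C\cQ(M)$.

Let $T$ be the first $j$ at which $\cQ(M_j)>\tau^{1/2}q$ or $\|\Theta_j\|_F^2>\tau^{1/4}q$. The indicator $\chi_j=1\{T\ge j\}$ is $\cF_{j-1}$-measurable. With $R=R_{j-1}$,
\[
\cQ(M_j)-\cQ(M_{j-1})=2\langle R\cL(M_{j-1})R,Z_j\rangle+\cQ(RZ_jR).
\]
We have $\chi_j\|R\cL(M_{j-1})R\|_F\le C\delta^{-2}\sqrt q$ and $\|R\|_F\le\delta^{-1}\sqrt q$. The matrix $Z_j$ would have conditional mean zero if $V_j$ were replaced by an independent copy. So (\ref{d1}) and (\ref{d2}) give
\[
|\E\chi_j\langle R\cL(M_{j-1})R,Z_j\rangle|\le C\delta^{-3}\tau q/N .
\]
For the quadratic term, fix $A\succeq0$ and put $\bar A=RAR$, so that $|\bar A|_\tau\le\delta^{-2}|A|_\tau$. We have $0\preceq V_jRV_j\preceq4\delta^{-1}Y_j^2$, and the centering terms in $Z_j$ have norm at most $C/(\delta N)$. Therefore
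\[
\tr(\bar AZ_j\bar AZ_j)\le C\bigl\{\tr(\bar AV_j\bar AV_j)+\delta^{-2}\tr(\bar AY_j^2\bar AY_j^2)+(\delta N)^{-2}\|\bar A\|_F^2\bigr\}.
\]
By (\ref{d3}) and (C3), the expectation of this is at most $C\delta^{-6}|A|_\tau^2/N$. Integrating over $\nu$ gives $\E\cQ(RZ_jR)\le C\delta^{-6}\tau q/N$. Summing over $j$,
\begin{equation}\label{Mb}
\E\cQ(M_{T\wedge N})\le C\delta^{-6}\tau q=C\tau^{3/4}q .
\end{equation}

We turn to $\Theta_j$. On $\{T\ge j\}$ we have $\cQ(M_{j-1})\le\tau^{1/2}q$, and thus $\|M_{j-1}\|_F^2\le\tau^{-1/2}q$. By (\ref{d2}) with $U=V_j^2$,
\[
\E\chi_j\|V_jM_{j-1}V_j\|_F^2\le\frac{\E\chi_j\cQ(M_{j-1})+C\tau^{1/2}q}{N}\le\frac{C\tau^{1/2}q}{N}.
\]
Jensen's inequality gives $\|\cS(M)/N\|_F^2\le\cQ(M)/N$, so $\E\chi_j\|\Theta_j-\Theta_{j-1}\|_F^2\le C\tau^{1/2}q/N$. By (\ref{d2}) with $U=V_j$,
\[
|\E\chi_j\langle\Theta_{j-1},\Theta_j-\Theta_{j-1}\rangle|\le C\tau\cdot\tau^{1/8}\tau^{-1/4}q/N\le C\tau^{1/2}q/N .
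\]
Hence $\E\|\Theta_{T\wedge N}\|_F^2\le C\tau^{1/2}q$. Together with (\ref{Mb}) and Markov's inequality, this yields $\Pr(T\le N)\le C\tau^{1/4}$.

\medskip
\noindent{\it Step 4. The first count.} Work on $\{T>N\}$. For every $j\le N$,
\[
|\bar R_j|_\tau\le|I/8|_\tau+\cQ(M_j)^{1/2}\le2\sqrt q .
\]
Thus $\tr\bar R_j\le2q$ and $|H_j|_\tau\le2\sqrt q$. We examine the three random terms in (\ref{path}).

By (\ref{dom}), the matrix $\sum_{i\le j}\Lambda_i\succeq0$ has trace at most $2\delta^2q$, so it has at most $2\delta^2q$ eigenvalues above one. The matrix $\Theta_j$ has at most $\tau^{1/4}q$ eigenvalues above one.

For $A,B\succeq0$, condition (C2) gives $2\langle A,\cS(B)\rangle\le\langle A+B,\cS(A+B)\rangle\le2\kappa|A+B|_\tau^2$. By homogeneity, $\langle A,\cS(B)\rangle\le4\kappa|A|_\tau|B|_\tau$. Let $P$ be the spectral projection of $\cS(H_j)$ for eigenvalues above $16\kappa$, and let $k$ be its rank. Then
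\[
16\kappa k\le\langle P,\cS(H_j)\rangle\le8\kappa\bigl(k+\sqrt{\tau qk}\bigr),
\]
so $k\le\tau q$.

The three counts add up to at most $4\delta^2q$. Weyl's inequalities and (\ref{path}) now show that, for a constant $h_0>0$,
\begin{equation}\label{first}
\Pr\{\cE(h_0,4\delta^2q)\}\ge1-C\tau^{1/4}.
\end{equation}

\medskip
\noindent{\it Step 5. Reducing the count.} We claim that for $h\ge0$ and real $m$ with $1\le m\le4\delta^2q$,
\begin{equation}\label{round}
\Pr\{\cE(h,m)\setminus\cE(h+2\kappa+3,\delta m)\}\le C\delta ,
\end{equation}
with $C$ free of $h$ and $m$. Put
\[
U_j=W_j-(h+2+2\kappa j/N)I,\qquad \Phi_j=\|(U_j)_+\|_F^2 .
\]
Let $P$ be the spectral projection of $W_{j-1}$ for eigenvalues above $h$. For a vector $x$, write $x_1=Px$ and $x_2=x-x_1$. Since $\|Y_j\|\le1$ and $2x_2'Y_jx_1\le\|Y_jx_1\|^2+\|x_2\|^2$,
\[
x'Y_jx\le x_1'V_jx_1+2\|x_2\|^2,\qquad x'U_{j-1}x\le x'(U_{j-1})_+x-2\|x_2\|^2 .
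\]
Consequently $U_j\preceq(U_{j-1})_++P(V_j-2\kappa I/N)P$. The range of $(U_{j-1})_+$ lies in that of $P$. By monotonicity of eigenvalues,
\begin{equation}\label{black}
\Phi_j\le\Phi_{j-1}+2\langle(U_{j-1})_+,V_j-2\kappa I/N\rangle+\|P(V_j-2\kappa I/N)P\|_F^2 .
\end{equation}

Let $T'$ be the first $j$ at which $\Phi_j>\delta m$ or $W_j$ has more than $m$ eigenvalues above $h$. On $\{T'\ge j\}$, the rank of $P$ is at most $m$ and $\|(U_{j-1})_+\|_F\le m$. Multiply (\ref{black}) by $1\{T'\ge j\}$ and take expectations. Since $\E V_j\preceq2\kappa I/N$, the linear term contributes at most $C\tau m/N$ by (\ref{d1}). The last term contributes at most $C(m^2/q+\tau m)/N$ by (\ref{d3}) and (C3). As $\Phi_0=0$,
\[
\E\Phi_{T'\wedge N}\le Cm(m/q+\tau)\le C\delta^2m .
\]
Thus $\Pr(\Phi_{T'\wedge N}>\delta m)\le C\delta$. If $\cE(h,m)$ occurs and $\Phi_{T'\wedge N}\le\delta m$, then $T'>N$. In that case every $U_j$ has at most $\delta m$ eigenvalues above one. This proves (\ref{round}).

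Start from (\ref{first}) and apply (\ref{round}) until the count falls below one. Since $\delta=q^{-\zeta/24}$, at most $\lceil24/\zeta\rceil$ rounds are needed. So, with probability at least $1-C\delta$, no $W_j$ has an eigenvalue above $h_0+\lceil24/\zeta\rceil(2\kappa+3)$. \qed

\subsection{Proof of Theorem \ref{t:cov}}

By equivariance, take $\Omega=I$. Write $\epsilon=\sqrt{q/n}$ and assume $\epsilon\le1/4$. Since $\zeta<1$, we have $\tau\sqrt{qn}\ge\tau q\ge1$. The definitions of $b$ and $N$ then give
\begin{equation}\label{sizes}
\tau q\le b\le2\tau\sqrt{qn},\qquad N\tau^2q\le b,\qquad 1/(N\tau)\le8\epsilon .
\end{equation}

\noindent{\it Step 1. Block moments.} Let $\Xi_j=S_j-I$, so that $\E\Xi_j=0$ and $\Xi_j\succeq-I$. For unit vectors $u,v$, we have $|u'X_tv|\le(u'X_tu+v'X_tv)/2$, so $u'X_tv$ is bounded in $L^\gamma$. The inequality of \citet{D68} states that $|\Cov(\xi,\eta)|\le C\alpha^{1-2/\gamma}\|\xi\|_{L^\gamma}\|\eta\|_{L^\gamma}$, where $\alpha$ is the coefficient between the $\sigma$-fields of $\xi$ and $\eta$. It yields $\E(u'\Xi_jv)^2\le C/b$. Expanding in orthonormal bases and using (\ref{sizes}), we get
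\begin{equation}\label{mom}
\tau^2\|\E\Xi_j^2\|\le\frac CN,\qquad
\tau^2\,\E\tr(A\Xi_jA\Xi_j)\le\frac{C(\tr A)^2}{Nq}\quad(A\succeq0).
\end{equation}

\noindent{\it Step 2. The conditions of Theorem \ref{t:matrix}.} Define
\[
Y_j=\tau\Xi_j(I+\tau S_j)^{-1}=\frac{\tau}{1+\tau}\Xi_j-Q_j,\qquad
Q_j=\frac{\tau^2}{1+\tau}\Xi_j^2(I+\tau S_j)^{-1}.
\]
The spectrum of $Y_j$ lies in $[-\tau,1]$. Let $K$ denote either $Q_j$ or $Y_j^2$. Both are functions of $\Xi_j$. At an eigenvalue $x\ge-1$ of $\Xi_j$, both lie between $0$ and $\min(\tau^2x^2,\tau|x|)$. Since $|x|\le x+2$,
\begin{equation}\label{K}
0\preceq K\preceq\tau^2\Xi_j^2,\qquad K\preceq\tau(\Xi_j+2I).
\end{equation}
The first bound and (\ref{mom}) give (C1). For $A\succeq0$, pair the second bound with $AKA\succeq0$:
\begin{align*}
\tr(AKAK)&\le\tau\tr(AKA\Xi_j)+2\tau\tr(A^2K)\\
&\le\tfrac12\tr(AKAK)+\tfrac12\tau^2\tr(A\Xi_jA\Xi_j)+2\tau\tr(A^2K).
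\end{align*}
By (\ref{mom}) and (\ref{K}), $\E\tr(AKAK)\le C|A|_\tau^2/N$. With the decomposition of $Y_j$ and (\ref{mom}), this gives (C2).

For (C3), note that $1/N\le2\tau$ by (\ref{sizes}). Put $a=\gamma/(\gamma-2)>1$. Since $\alpha(k)$ is nonincreasing, $\alpha(k)\le(\kappa_1/k)^a$. Also $\zeta\le2/(3\gamma-4)=(a-1)/(a+2)$, so $q^{1-a}\le\tau^{a+2}$. By (\ref{sizes}),
\[
Nq\,\alpha(b)\le C\tau^{-2}b^{1-a}\le C\tau^{-1-a}q^{1-a}\le C\tau .
\]
Thus (C3) holds for the odd-numbered blocks, and separately for the even-numbered blocks. Because $Y_j^4\preceq Y_j^2$, all the conditions also hold with $Y_j^2$ in place of $Y_j$. We apply Theorem \ref{t:matrix} four times, and Markov's inequality to $\tr G_0$. With probability at least $1-Cq^{-\zeta/24}$,
\begin{equation}\label{good}
\Bigl\|\sum_{j=1}^{2N}Y_j\Bigr\|+\Bigl\|\sum_{j=1}^{2N}Y_j^2\Bigr\|\le C,\qquad \|G_0\|\le q^2 .
\end{equation}

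\noindent{\it Step 3. The iteration.} Assume (\ref{good}). For $s\in[3/4,5/4]$, direct calculation gives
\[
s^{-1}F(sI)-I=\frac1{2N}\sum_{j=1}^{2N}(S_j-sI)(sI+\tau S_j)^{-1}=\frac1{2N\tau}\sum_{j=1}^{2N}\phi_s(Y_j),
\]
where
\[
\phi_s(y)=\frac{(1+s\tau)y-\tau(s-1)}{s+\tau-(s-1)y}.
\]
The denominator is at least $1/2$ on $[-1,1]$. Hence $|\phi_s'(0)|\le C$ and $|\phi_s(y)-\phi_s(0)-\phi_s'(0)y|\le Cy^2$ there. By (\ref{sizes}) and (\ref{good}), for a constant $C_0\ge1$,
\[
\Bigl\|s^{-1}F(sI)-I+\frac{s-1}{s+\tau}I\Bigr\|\le C_0\epsilon .
\]
Let $s_\pm=1\pm6C_0\epsilon$, and take $c$ so small that $s_\pm\in[3/4,5/4]$. Since $s_\pm+\tau\le3$,
\begin{equation}\label{trap}
F(s_-I)\succeq s_-I,\qquad F(s_+I)\preceq(1-C_0\epsilon)s_+I .
\end{equation}

The weighted harmonic mean is at most the arithmetic mean, so $F(sI)\preceq(G_0+\tau sI)/(1+\tau)$. With (\ref{trap}), this gives $G_0\succeq s_-I$. Inequality (\ref{lower}) follows, since the unused $X_t$ are positive semidefinite and $2Nb/n\ge1-4\epsilon$. The map $F$ is order preserving by (\ref{map}), so $G_i\succeq s_-I$ for every $i$.

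For the upper bound, let $t_i=\max(\|G_i\|,s_+)$. The matrix $t^{-1}F(tI)$ is decreasing in $t$, and therefore
\[
G_{i+1}\preceq F(t_iI)\preceq(t_i/s_+)F(s_+I)\preceq(1-C_0\epsilon)t_iI .
\]
Thus $t_{i+1}\le\max\{(1-C_0\epsilon)t_i,s_+\}$. Since $(1-C_0\epsilon)^nq^2\le e^{-q}q^2\le1$, we have $t_n=s_+$. Hence $s_-I\preceq\wt\Omega\preceq s_+I$, which is (\ref{main}). \qed

\subsection{Proof of Theorem \ref{t:factor}}

Use the subscript $z$ for the estimators computed from $z_t$ in place of $y_t$. For that series, the matrices (\ref{stack}) have a mean $\Omega$ with $I\preceq\Omega\preceq(k_0+2)I$. Assumption 2 gives the moment condition of Theorem \ref{t:cov}. Stacking shifts the mixing coefficients by $k_0$ lags, so the mixing condition also holds. With $\epsilon=\sqrt{p/n}$, Theorem \ref{t:cov} gives, with the stated probability,
\[
\max_{0\le k\le k_0}\|\wt\Sigma_z(k)-\Sigma_z(k)\|\le C\epsilon .
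\]
Since $\Sigma_z(0)=I$ and $\|\Gamma\|\le\sqrt{k_0}$, it follows for small $c$ that $\|\wt\Sigma_z^{\pm1/2}-I\|\le C\epsilon$ and $\|\wt\Gamma_z-\Gamma\|\le C_1\epsilon$, for a constant $C_1$.

By equivariance, $\wt\Sigma_y(k)=L\wt\Sigma_z(k)L'$. The matrix $O=\wt\Sigma_y^{-1/2}L\wt\Sigma_z^{1/2}$ is orthogonal, and
\[
\wt\Gamma=O\wt\Gamma_z(I_{k_0}\otimes O'),\qquad
L^{-1}\wh\Pi L=\wt\Sigma_z^{1/2}\wh U_z\wh U_z'\wt\Sigma_z^{-1/2}.
\]
Weyl's inequality now proves (i). As $\Gamma$ has rank $r$, the condition on $\theta_n$ gives $\wh r=r$.

The column space of $\Gamma$ is the range of $J=\diag(I_r,0)$. With the convention $\sigma_{p+1}=0$,
\[
\rho\,\|(I-\wh U_z\wh U_z')J\|\le\|(I-\wh U_z\wh U_z')\Gamma\|\le\sigma_{r+1}(\wt\Gamma_z)+C_1\epsilon\le2C_1\epsilon .
\]
The two projections have equal rank, so $\|\wh U_z\wh U_z'-J\|\le2C_1\epsilon/\rho$. Since $\rho\le\sqrt{k_0}$, we conclude that $\ell(\wh\Pi)\le C\epsilon/\rho$. \qed

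\subsection{Proof of Theorem \ref{t:minimax}}

Let $u$ be the first column of the orthogonal matrix $L$. Then $\ell(\wh\Pi)=\|\wh\Pi-uu'\|$. The sample is Gaussian with covariance $I+(\Psi-I_n)\otimes uu'$, where $\Psi$ is the covariance matrix of $(f_1,\ldots,f_n)$. The eigenvalues $\psi_i$ of $\Psi$ are at least $1/2$. The Kullback--Leibler divergence between the laws for $u$ and $v$ is therefore
\[
\sum_{i=1}^n\frac{(\psi_i-1)^2}{2\psi_i}\{1-(u'v)^2\}\le2n\rho^2\|uu'-vv'\|^2 .
\]
Let $s=\frac18\min(1,\rho^{-1}\sqrt{p/n})$. By a volume argument, the unit ball of $\mathbb R^{p-1}$ contains $2^{p-1}$ points $x_k$ at mutual distance at least $1/2$. Put $u_k=(\sqrt{1-s^2\|x_k\|^2},\,sx_k')'$. Then $s/3\le\|u_ku_k'-u_lu_l'\|\le2s$ for $k\ne l$. By Fano's inequality, every rule for identifying $k$ has maximal error probability at least
\[
1-\frac{p/8+\log2}{(p-1)\log2}\ge\frac12 .
\]
An estimator with loss below $s/6$ identifies $k$, and the result follows. \qed

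\subsection{Proof of Theorem \ref{t:fail}}

Given all the indicators and angles, each $\ve_t$ is $N(0,I_{p-1})$. Two observations at lag $k\ge1$ are either conditionally independent or belong to one episode. In the latter case their conditional covariance is $\cos(k\varphi_s)I$, which averages to zero. Thus $\ve_t$ is stationary white noise, and Assumptions 2 and 3 hold.

For the mixing bound, replace all the variables drawn at times $s\le0$ by independent copies. The new sequence $(\ve_t)_{t\ge k}$ has the same law as the old one and is independent of the original $(\ve_t)_{t\le0}$. If $k\ge m$, the two sequences coincide. If $k<m$, they coincide unless one of at most $2m$ indicators equals one, which has probability at most $2m^{-a}\le2k^{-a}$. Since $f_t$ is $1$-dependent and independent of the noise, $\alpha(k)\le2k^{-a}$ for all $k\ge1$. Assumption 1 follows.

(i) The hypotheses imply $m\to\infty$, $p\to\infty$ and $nm^{-a-1}\to\infty$. With probability tending to one, there is a first $s\in[1,n-m]$ with $\iota_s=1$ and $\varphi_s\in[\pi/6,\pi/4]$, and no other episode starts in $(s,s+m)$. Condition on the indicators and angles in this event.

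Let $\bar g$ be $g_s$ with its first coordinate set to zero, and put $x_t=\bar g'\ve_t/\|\bar g\|$. Then $x_t=u'z_t=u'y_t$ for a unit vector $u$, and $\|\bar g\|^2/p\to1$ in probability. Uniformly for $s\le t<s+m$,
\[
x_t=\|\bar g\|\cos\{\varphi_s(t-s)\}+O_p(1).
\]
Outside this interval, each $x_t$ is $N(0,1)$ given $g_s$. The products that involve a time outside the interval therefore contribute $O_p(n+\sqrt p)=o_p(mp)$ to the sums below. By the product formula for cosines,
\[
\frac1n\sum_{t=1}^nx_t^2=\frac{mp}{2n}\{1+o_p(1)\},\qquad
\frac1n\sum_{t=2}^nx_tx_{t-1}=\frac{mp}{2n}\{\cos\varphi_s+o_p(1)\}.
\]
Since $\cos\varphi_s\ge2^{-1/2}$ and $mp/(n\lambda)\to\infty$, this proves (i). It also shows that $\|\wh M\|/\lambda^2\ge\|\wh\Sigma_y(1)\|^2/\lambda^2\to\infty$ in probability.

(ii) The first row of $\wh\Sigma_y(k)$ is $\sqrt\lambda\,n^{-1}\sum_tf_ty_{t-k}'$. The noise is white and independent of the factor, so the expected squared norm of this row is at most $3\lambda^2+\lambda(\lambda+p)/n\le5\lambda^2$. Hence
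\[
(\wh a'e_1)^2\le e_1'\wh Me_1/\|\wh M\|=o_p(1).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{t:imposs}}

Given the regimes, the process (\ref{ex2}) is Gaussian and $1$-dependent, with covariance $I_p$ and lag-one covariance $s_td_td_{t-1}'/4$. Under $P_0$ the sign averages out, so $y_t$ is white noise, and we take $L=I$. Under $P_{d,s}$, the series $d'y_t$ is an MA(1) factor with lag-one correlation $s/4$. The coordinates orthogonal to $d$ are independent Gaussian noise. In both cases $L$ is orthogonal, so we may check (\ref{summ}) for $y_t$.

Let $\xi_t=u'y_ty_{t-k}'v$. Given the regimes, the covariance of $\xi_0$ and $\xi_j$ is nonzero for at most nine values of $j$, and it is bounded by $3$ in absolute value. These terms contribute at most $27$ to (\ref{summ}).

The conditional mean of $\xi_t$ is random only under $P_0$ with $k=1$. It then equals $\mu_t=s_t(u'd_t)(v'd_{t-1})/4$, which has mean zero. Given the redraw times, its second moment is at most $3/p^2$. If a redraw occurs in $(0,j]$, then $s_j$ is a fresh symmetric sign, and this event contributes nothing to $\E\mu_0\mu_j$. Therefore
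\[
\sum_{j\in\mathbb Z}|\Cov(\mu_0,\mu_j)|\le3p^{-2}\sum_{j\in\mathbb Z}(1-p^{-2})^{|j|}\le6 ,
\]
and (\ref{summ}) holds with $C=33$.

Under $P_0$, no redraw occurs at times $2,\ldots,n$ with probability at least $1-n/p^2$. On this event the sample has the law $\bar P$, the uniform mixture of the $P_{d,s}$. Consequently
\[
P_0(\wh r\ne0)\ge\bar P(\wh r=1)-n/p^2\ge1-\sup_{d,s}P_{d,s}(\wh r\ne1)-n/p^2 ,
\]
as claimed. \qed

\end{document}
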